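\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\bm X}
\newcommand{\x}{\bm x}
\newcommand{\bb}{\bm\beta}
\newcommand{\hb}{\widehat{\bm\beta}}
\newcommand{\hv}{\widehat{\bm v}}
\newcommand{\bu}{\bm u}
\newcommand{\bq}{\bm q}
\newcommand{\bd}{\bm\delta}

\title{\bf Inference with a non-differentiable surrogate loss in high-dimensional classification when only one nuisance model is correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
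When labels are missing or treatments are not randomized, a high-dimensional linear decision rule is fitted with weights that involve a propensity score and an outcome regression. Available tests for the coefficients of a hinge-loss rule require the product of the two nuisance errors to be $o(n^{-1/2})$. We construct uniformly valid tests and root-$n$ confidence intervals that need only one of the two working models to be correct. The user does not have to know which one, and the other fit need not be consistent, sparse or convergent. The weights are forecast one observation at a time, so that the score is a martingale up to a negligible bias. The result covers every convex Lipschitz loss and unbounded designs with four moments, and one version needs no sparsity of the decorrelation vector. Suppose the rule is $s$-sparse, the correct working model is $\widetilde s$-sparse, and the decorrelation vector is moderately sparse. Then the method is valid when $\max(s,\widetilde s)\log p=o(\sqrt n)$, and a lower bound shows that no method is valid on a larger range.
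\end{abstract}

\section{Introduction}\label{sec:intro}

Many decision problems reduce to weighted classification. Predicting a label that is sometimes missing is one of them. Choosing an individualized treatment rule (ITR) from observational data is another \citep{zhao2012,zhao2019}. In both, a sparse linear rule is obtained by minimizing a convex surrogate of the weighted error, often the hinge loss, and one wants to know which covariates enter the rule.

For smooth losses this question is answered by debiasing or by a decorrelated score \citep{vdg2014,jm2014,ning2017}, which \citet{liang2022} adapted to ITRs. For the support vector machine with $p<n$, limit theory is given by \citet{koo2008}, \citet{wang2019} and \citet{rybak2025}. For $p>n$ and fully observed labels, \citet{zhou2026} debias a smoothed hinge loss with an estimated inverse Hessian. The work closest to ours is \citet{liang2026}. Their Theorem~1 gives the uniform validity of a kernel-smoothed decorrelated score for piecewise linear losses, and their Theorem~2 extends it to estimated weights. Both theorems assume a bounded design and a sparse decorrelation vector. The second also needs the bias of the weights, which is the product of the two nuisance errors, to be $o(n^{-1/2})$. With an estimated propensity score, this generally fails once either working model is wrong.

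Much more is known for scalar targets such as an average treatment effect. There the product condition of \citet{dml2018} can be avoided if the outcome regression is simple \citep{athey2018,hw2021} or if the propensity score is simple \citep{ws2024}. \citet{tan2020} and \citet{smucler2019} allow either model to be wrong, provided that the wrong fit has a sparse limit. \citet{liu2023} remove this proviso for generalized linear models by calibrating the two fits in turn, and leave efficiency open. \citet{vdl2024} treat general learners under a partial orthogonality condition. Recent work on black-box learners sharpens the product rate for partially linear models and linear functionals \citep{gu2026a,gu2026b,hu2026}. These results do not cover a coefficient of a high-dimensional decision rule. Such a coefficient is a nonlinear functional, and the wrong nuisance fit also contaminates the initial estimate of the rule and the estimate of its Hessian. For the hinge loss, the Hessian is moreover a density on a hyperplane.

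We show that one correct working model suffices for inference on the rule (Theorem~\ref{thm:main}). The correct model may be sparse or nonparametric, and it need not be identified. Our nuisance condition also holds whenever the product of the two error norms is $o(n^{-1/2})$. With a sparse decorrelation vector, the estimator attains the oracle variance as soon as the second fit is consistent, however slowly. The theorem allows heavy-tailed designs, an extension raised by \citet{liang2026}, and it weakens their rate conditions even when there are no nuisance parameters. We also prove a lower bound (Theorem~\ref{thm:lower}), which gives the exact sparsity range for root-$n$ inference (Corollary~\ref{cor:sharp}).

The main device is to calibrate the two nuisance fits jointly and sequentially. The idea of calibrating one fit against the error directions of the other is taken from \citet{ws2024} and \citet{liu2023}. We enforce all the calibration conditions at once by defensive forecasting \citep{vovk2005,vovk2007}, in which a forecast is chosen so that a given family of bets against it cannot gain. The resulting weights never use the current response. They can therefore be fed to a stochastic gradient method and to a martingale central limit theorem as if they were unbiased.

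Section~\ref{sec:frame} describes the framework and Section~\ref{sec:method} the procedure. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limitations. All proofs are in the Appendix.

\section{A weighted classification framework}\label{sec:frame}

\subsection{The decision rule}

We observe independent copies of $(\X,D_1,D_{-1},D_1Y_1,D_{-1}Y_{-1})$, where $\X\in\mathbb R^p$, $D_a\in\{0,1\}$ and $Y_a\in[0,1]$ for $a=\pm1$. Define
\[
\pi_a(\x)=\PP(D_a=1\mid \X=\x),\qquad \omega_a=1/\pi_a,\qquad W_a(\x)=\E(Y_a\mid \X=\x,D_a=1),
\]
and assume that $\omega_a\le B$ for a known constant $B$. This covers the three problems of \citet{liang2026}.
\begin{itemize}[itemsep=0pt]
\item \emph{Classification} of a label $A\in\{-1,1\}$: $D_a=1$, $Y_a=1\{A=a\}$ and $B=1$.
\item \emph{Labels missing at random}: $D_a$ indicates that $A$ is observed, and $Y_a=1\{A=a\}$.
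\item \emph{ITRs} with treatment $A$ and outcome $Y$: $D_a=1\{A=a\}$ and $Y_a=Y$.
\end{itemize}

Let $\phi$ be a convex Lipschitz loss, scaled so that its right derivative $\psi$ satisfies $|\psi|\le1$. For the hinge loss, $\psi(t)=-1\{t<1\}$. The risk and a subgradient of it are
\[
L(\bb)=\sum_a\E[W_a(\X)\phi(a\X^\top\bb)],\qquad
\bm F(\bb)=\sum_a\E[aW_a(\X)\psi(a\X^\top\bb)\X].
\]
The target is a coordinate $\beta_l^*$ of the minimizer $\bb^*$ of $L$.

\subsection{Decorrelation and augmented weights}

Let $\bm H=\nabla^2L(\bb^*)$ and $\bm v_l^*=\bm H^{-1}\bm e_l$, where $\bm e_l$ is the $l$th unit vector. Up to a scalar factor, $\X^\top\bm v_l^*$ is the decorrelated covariate $X_l-\X_{-l}^\top\bm w_l^*$ of \citet{ning2017}. In particular, $\|\bm v_l^*\|_0=\|\bm w_l^*\|_0+1$.

For a guess $(w,m)\in\mathcal K=[1,B]\times[0,1]$ of $(\omega_a(\X),W_a(\X))$, the augmented weight of \citet{robins1994} is $\Gamma_a(w,m)=m+D_aw(Y_a-m)$. It satisfies
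\begin{equation}\label{eq:prod}
\E[\Gamma_a(w,m)\mid\X]-W_a=-\pi_a\,(w-\omega_a)(m-W_a).
\end{equation}
If one guess is inconsistent, this bias is of first order in the error of the other. We will choose the guesses so that the two errors are nearly orthogonal.

\section{Statistical inference with forecasted weights}\label{sec:method}

The sample is split into blocks $I_0,I_1,I_2$ of size $n_0\le n$ each, and a main block of size $n$. Block $I_0$ supplies nuisance estimates $\widehat W_a,\widehat\omega_a$, clipped at $2B$ in absolute value. It also supplies a \emph{dictionary} of $N\ge1$ functions $d_1,\dots,d_N$ of $\x$, each bounded by one. The dictionary lists the directions in which a correctly specified fit can err. Examples are given in Proposition~\ref{prop:ex}. We write $\Lambda=\log(npN)$, and $[\,\cdot\,]_G$ denotes coordinatewise clipping to $[-G,G]$.

\subsection{Forecasted weights}\label{sec:forecast}

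Fix $a$ and process $T\le n$ fresh observations in order. Let $\mathcal F_{i-1}$ be generated by all data used before observation $i$. Suppose that the $i$th weight is to be multiplied by $g_{i1}(\X_i),\dots,g_{iJ}(\X_i)$. These \emph{multipliers} are functions determined by $\mathcal F_{i-1}$ and bounded by a fixed number $G$.

A \emph{test} is a product $z_i(w,m)=\widetilde g\,d\,\epsilon$, evaluated at observation $i$, with
\begin{gather*}
\widetilde g\in\{g_{ij},\ |g_{ij}|,\ g_{ij}^2/G:\ j\le J\},\qquad
d\in\{d_1,\dots,d_N,\ w-\widehat\omega_a,\ m-\widehat W_a\},\\
\epsilon\in\{D_aw-1,\ D_a(m-Y_a)\}.
\end{gather*}
Thus $|z_i|\le G'=3B^2G$. We open one account for each test and each stake $\eta=\pm2^{-\nu}/G'$, $\nu=1,\dots,\lceil\log_2n\rceil$. Its initial capital is $1/N$ if $d$ belongs to the dictionary, and $1$ otherwise. At observation $i$ its capital is multiplied by $1+\eta z_i(w_i,m_i)$, where $(w_i,m_i)$ is the forecast.

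As a function of the forecast, the total gain of all accounts at step $i$ has the form
\[
\Xi_{i1}(w,m)\,(D_{ia}w-1)+\Xi_{i2}(w,m)\,D_{ia}(m-Y_{ia}).
\]
Here $\bm\Xi_i=(\Xi_{i1},\Xi_{i2})$ is an affine map determined by $\mathcal F_{i-1}$ and $\X_i$. We choose $\bm y_i=(w_i,m_i)\in\mathcal K$ such that
\begin{equation}\label{eq:vi}
\bm\Xi_i(\bm y_i)^\top(\bm y_i-\bm y)\le0\qquad\text{for all }\bm y\in\mathcal K,
\end{equation}
and define the \emph{forecasted weight} $\Gamma_{ia}=\Gamma_a(w_i,m_i)$. The two values of $a$ are handled in parallel, with separate accounts.

\begin{remark}
The solutions of \eqref{eq:vi} are the fixed points of $\bm y\mapsto\Pi_{\mathcal K}\{\bm y-\bm\Xi_i(\bm y)\}$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. One exists by Brouwer's theorem. Each of the nine faces of the rectangle gives a linear system of equalities and inequalities in two unknowns, so solutions are easy to compute. We take the lexicographically smallest one, which is a measurable choice.
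\end{remark}

\subsection{Estimation of the rule and the decorrelation direction}\label{sec:pilot}

We estimate $\bb^*$ and $\bm v_l^*$ by approximately solving equations of the form
\[
\bm\Psi(\bu)=\sum_a\E[W_a(\X)\bm g_a(\X;\bu)]-\bm e=\bm0 .
\]
Put $k_h(t)=\{\psi(t+h)-\psi(t-h)\}/(2h)$. The two problems, with their noise levels $\sigma$, are
\begin{align*}
\text{rule:}&\quad \bm g_a(\x;\bu)=a\psi(a\x^\top\bu)\,\x, &\bm e&=\bm0, &\sigma&=1;\\
\text{direction:}&\quad \bm g_a(\x;\bu)=k_h(a\x^\top\hb)(\x^\top\bu)\,\x, &\bm e&=\bm e_l, &\sigma&=h^{-1/2}.
\end{align*}
Algorithm~\ref{alg:pass} is the exponentiated gradient method of \citet{kw1997}, run with forecasted weights.

\begin{algorithm}[ht]
\caption{One pass with forecasted weights.}\label{alg:pass}
\KwIn{$T$ fresh observations; a problem $(\bm g_a,\bm e,\sigma)$; a map $\mathsf Q:\mathbb R^p\to\mathbb R^p$.}
\KwOut{$\overline\bu=T^{-1}\sum_i\bu_i$.}
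Set $G=\sigma\sqrt{T/\Lambda}$ and $\bm S_0=\bm0$\;
\For{$i=1,\dots,T$}{
Put $q_{ij}=-\sinh(S_{i-1,j}/G)/\sum_{k}\cosh(S_{i-1,k}/G)$ and $\bu_i=\mathsf Q(\bq_i)$\;
Compute $\Gamma_{ia}$, using as multipliers the $p$ coordinates of $[\bm g_a(\cdot\,;\bu_i)]_G$ and the function $\bq_i^\top[\bm g_a(\cdot\,;\bu_i)]_G$\;
Put $\widehat{\bm\Psi}_i=\sum_a\Gamma_{ia}[\bm g_a(\X_i;\bu_i)]_G-\bm e$ and $\bm S_i=\bm S_{i-1}+\widehat{\bm\Psi}_i$\;
}
\end{algorithm}

To exploit a sparsity bound $\bar s$, we restart the pass on shrinking balls, following \citet{anw2012} and \citet{jkt2023}. Let $M$ be the constant of Section~\ref{sec:theory}, and let $C_1,C_2,C_3$ be tuning constants. Put
\[
\bm c_0=\bm0,\qquad \varepsilon_k=2^{-k}M,\qquad T_k=\lceil C_1\bar s\sigma^2\Lambda/\varepsilon_k^2\rceil .
\]
Stage $k=0,1,\dots$ runs Algorithm~\ref{alg:pass} on $T_k$ fresh observations with $\mathsf Q(\bq)=\bm c_k+\sqrt{2\bar s}\,\varepsilon_k\bq$. In the direction problem, this point is also projected onto $\{\|\bu\|_2\le2M\}$. The next center $\bm c_{k+1}$ keeps the $\bar s$ entries of $\overline\bu$ that are largest in absolute value. We stop and return $\bm c_k$ when fewer than $T_k$ observations remain, or when $\varepsilon_k$ is below a given floor.

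Given sparsity bounds $s$ and $s'$, write
\[
r=\sqrt{s\Lambda/n_0},\qquad r'=\sqrt{s'\Lambda/n_0}.
\]
The estimate $\hb$ is the output of the restart scheme for the rule problem on $I_1$, with $\bar s=s$ and floor $0$. The estimate $\hv$ is computed from the direction problem on $I_2$ in one of two ways.
\begin{itemize}[itemsep=0pt]
\item \emph{Sparse version.} Use the restart scheme with $\bar s=s'$, $h=(r')^{2/5}$ and floor $C_2(h^2+r)$.
\item \emph{Dense version.} Use a single pass with $T=n_0$, $h=r^{2/5}$, $\mathsf Q(\bq)=2M\bq/\|\bq\|_2$ and $\mathsf Q(\bm0)=\bm0$.
\end{itemize}
As in \citet{jm2014}, the dense version aims only at a small residual in the supremum norm. It need not be consistent for $\bm v_l^*$.

\subsection{Construction of the test and confidence interval}

The forecasts need not converge, and so the conditional variance of the score may drift. We stabilize it with predictable weights $\kappa_i$, as \citet{lv2016} do in another problem. In Algorithm~\ref{alg:inf} these weights are set by a feedback rule.

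\begin{algorithm}[ht]
\caption{Inference on $\beta_l^*$.}\label{alg:inf}
\KwIn{The main block; the nuisance fits and dictionary; $\hb$ and $\hv$.}
\KwOut{$\widetilde\beta_l=\widehat\beta_l-\sum_i\kappa_i\xi_i/\sum_i\kappa_i$ and $\widehat\sigma_l=n/\sum_i\kappa_i$.}
Set $\zeta_1=1$, $G=\sqrt{C_3}\,n^{1/5}$ and $g_a(\x)=a\psi(a\x^\top\hb)[\x^\top\hv]_{n^{1/5}}$\;
\For{$i=1,\dots,n$}{
Let $\kappa_i>0$ be such that $\kappa_i^2$ is the projection of $\zeta_i$ onto $[1/C_3,C_3]$\;
Compute $\Gamma_{ia}$, using the single multiplier $\kappa_ig_a$\;
Put $\xi_i=\sum_a\Gamma_{ia}g_a(\X_i)$ and $\zeta_{i+1}=\zeta_i+n^{-1/2}(1-\kappa_i^2\xi_i^2)$\;
}
\end{algorithm}

With $\Phi$ the standard normal distribution function, the p-value for $\mathcal H_0:\beta_l^*=0$ is $2\{1-\Phi(\sqrt n|\widetilde\beta_l|/\widehat\sigma_l)\}$. The confidence interval is $\widetilde\beta_l\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma_l/\sqrt n$. Apart from fitting and evaluating the nuisance estimates and the dictionary, the procedure takes $O(npN\log n)$ operations.

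\section{Theoretical properties}\label{sec:theory}

\subsection{Uniform validity}

The constants $M\ge1$ and $B$ are fixed. Everything else may change with $n$. For a function $V$ of $\x$, let $\|V\|_{P,k}=(\E|V(\X)|^k)^{1/k}$, with $V$ held fixed if it is random.

\begin{enumerate}[label=(\alph*)]
\item\label{c:a} $\E(\X^\top\bu)^4\le M$ for every unit vector $\bu$. Also $\|\bb^*\|_0\le s$, $\|\bb^*\|_2\le M$ and $|\beta_1^*|\ge1/M$.
\item\label{c:b} $X_1$ has a conditional density $f$ given $\X_{-1}$. Each $f_a=W_af$ is twice continuously differentiable in $x_1\in\mathbb R$, and $(1+x_1^4)(f+|\partial_{x_1}f_a|+|\partial_{x_1}^2f_a|)\le M$.
\item\label{c:c} $\bm H\succeq\bm I/M$. For all measurable maps $(w_a,m_a):\mathbb R^p\to\mathcal K$, $a=\pm1$,
\[
\E\Big[\Big\{\sum_aa\,\Gamma_a\big(w_a(\X),m_a(\X)\big)\psi(a\X^\top\bb^*)\Big\}^2\X\X^\top\Big]\succeq\bm I/M .
\]
\end{enumerate}

Conditions~\ref{c:a} and~\ref{c:b} ask for one continuous covariate with a nonzero coefficient, as in \citet{koo2008} and \citet{liang2026}. We call it $X_1$ for convenience, and the procedure does not use its index. For ordinary classification, the display in~\ref{c:c} is the lower eigenvalue bound in Condition~(c) of \citet{liang2026}. In the other two problems it holds for the hinge loss if $\E\X\X^\top$ and $\mathrm{Var}(Y_a\mid\X,D_a=1)$ are bounded below. To see this, note that for each $\x$ some $a$ has $\psi(a\x^\top\bb^*)=-1$. On $\{D_a=1\}$, the expression in braces is then affine in $Y_a$ with slope at least one in absolute value.

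To state the condition on the nuisance fits, define
\[
\rho(V,U)=\min_{\bm\alpha\in\mathbb R^N}\Big\{\sqrt{\log(nN)}\,\|\bm\alpha\|_1+\sqrt n\,\big(\|U\|_{P,4}+n^{-1/4}\big)\Big\|V-\sum_j\alpha_jd_j\Big\|_{P,4}\Big\}.
\]
\begin{enumerate}[label=(\alph*),start=4]
\item\label{c:d} $\rho_n=\max_a\min\big\{\rho(\widehat W_a-W_a,\ \widehat\omega_a-\omega_a),\ \rho(\widehat\omega_a-\omega_a,\ \widehat W_a-W_a)\big\}=o_p(1)$.
\end{enumerate}
The part of an error that the dictionary represents is charged only through its $\ell_1$ norm, with no factor $\sqrt n$. Only the remaining part is subject to a product condition. For ordinary classification, $\widehat\omega_a=1$ gives $\rho_n=0$.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:a}--\ref{c:d}. Let $C_1,C_3$ be large enough in terms of $(M,B)$, and let $C_2$ be large enough in terms of $(M,B,C_1)$. Suppose that either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
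\item the sparse version is used, $\|\bm v_l^*\|_0\le s'$, and $\sqrt n\,r\{r+(r')^{4/5}\}\to0$; or
\item the dense version is used and $\sqrt n\,r^{9/5}\to0$.
\end{enumerate}
Then $\widehat\sigma_l\le\sqrt{C_3}$ and
\begin{equation}\label{eq:clt}
\sup_{t\in\mathbb R}\Big|\PP\Big(\sqrt n\,(\widetilde\beta_l-\beta_l^*)/\widehat\sigma_l\le t\Big)-\Phi(t)\Big|\to0 .
\end{equation}
The convergence is uniform over the coordinates $l$ and distributions that satisfy the assumptions, on any class where~\ref{c:d} holds uniformly.

In case (i), suppose in addition that $\|\widehat W_a-W_a\|_{P,2}+\|\widehat\omega_a-\omega_a\|_{P,2}=o_p(1)$ for $a=\pm1$. Define the oracle score $\xi^*=\sum_aa\,\Gamma_a(\omega_a,W_a)\psi(a\X^\top\bb^*)\X^\top\bm v_l^*$ and $\sigma_l^2=\E\xi^{*2}$. Then
\[
\sqrt n\,(\widetilde\beta_l-\beta_l^*)=-n^{-1/2}\sum_{i=1}^n\xi_i^*+o_p(1),\qquad \widehat\sigma_l=\sigma_l+o_p(1).
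\]
\end{theorem}

In particular, the test has asymptotic size $\alpha$ uniformly over the null coordinates, and the interval has asymptotic coverage $1-\alpha$. For $n_0\asymp n$, the rate conditions read
\begin{equation}\label{eq:rates}
\text{(i)}\quad s\Lambda=o(\sqrt n)\ \text{ and }\ (s\Lambda)^{1/2}(s'\Lambda/n)^{2/5}\to0;\qquad\quad\text{(ii)}\quad s\Lambda=o(n^{4/9}).
\end{equation}
Since these are small-$o$ conditions, the rate conditions of the theorem then also hold for some $n_0=o(n)$. If~\ref{c:d} holds for such an $n_0$, the preliminary blocks cost nothing to first order.

\begin{remark}
Theorem~\ref{thm:main} improves on \citet{liang2026} even without nuisance parameters. As stated in the arXiv version, their Theorems~1 and~2 require $\sqrt{n\log p}\,R\,\Delta^{2\gamma/(\gamma+2)}\to0$. Here $\Delta$ bounds $\|\hb-\bb^*\|_2$, $R$ bounds $|\X_{-l}^\top\bm w_l^*|$, and $a\X^\top\bb^*$ lies within $t$ of a kink with probability $O(t^\gamma)$. A nonzero Hessian forces $\gamma\le1$. For $R\ge1$ their condition therefore asks for $\Delta=o(n^{-3/4})$, whereas the first condition in \eqref{eq:rates} corresponds to $\Delta=o(n^{-1/4})$. Even if that requirement is set aside and $\Delta=\sqrt{s\log p/n}$, their other conditions include
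\[
s's\log p=o(\sqrt n),\qquad s'(s\log p)^{1/2}(\log p/n)^{2/5}\to0 .
\]
Case (i) removes $s'$ from the first of these and replaces it by $(s')^{2/5}$ in the second. Case (ii) has no condition on $s'$.
\end{remark}

\subsection{When one nuisance model suffices}

Let $\bm b(\x)\in\mathbb R^K$ be a vector of features with $\|\bm b(\X)\|_\infty\le1$ and $\|\bm b^\top\bu\|_{P,8}\le M$ for unit vectors $\bu$. Let $\ell$ be a link function with $|\ell'|,|\ell''|\le1$. Consider the working models
\begin{equation}\label{eq:glm}
W_a=\ell(\bm b^\top\bm\theta_a),\qquad \omega_a=1+\exp(-\bm b^\top\bm\gamma_a).
\end{equation}
The second is the logistic model for $\pi_a$.

\begin{proposition}\label{prop:ex}
Condition~\ref{c:d} holds if, for each $a$, at least one of the following is true.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item \emph{Product rate.} $\|\widehat W_a-W_a\|_{P,4}\|\widehat\omega_a-\omega_a\|_{P,4}=o_p(n^{-1/2})$.
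\item \emph{One generalized linear model.} The fits have the form \eqref{eq:glm}, and the dictionary contains $\ell'(\bm b^\top\widehat{\bm\theta}_a)b_j$ and $(\widehat\omega_a-1)b_j/(2B)$ for $j\le K$. One of the two models is correct, and its coefficients are estimated with $\ell_1$ error $o_p(\Lambda^{-1/2})$ and $\ell_2$ error $o_p(n^{-1/4})$.
\item \emph{One smooth function.} One of $W_a,\omega_a$ and its estimate depend on $k$ given covariates, whose joint density on their support $[0,1]^k$ is bounded below. Both functions lie in a fixed ball of the periodic Sobolev space of order $\alpha>k/2$, with $k$ and $\alpha$ fixed. Their difference $V$ satisfies $\sqrt{\log(nN)}\,\|V\|_{P,2}^{1-k/(2\alpha)}=o_p(1)$. The dictionary contains the sines and cosines of frequency at most $n^{1/(\alpha-k/2)}$.
\end{enumerate}
\end{proposition}

Part (1) includes the supremum-norm product condition used by \citet{liang2026}. Parts (2) and (3) ask nothing of the other estimate. The other nuisance function is restricted only through $\omega_a\le B$ and Conditions~\ref{c:a}--\ref{c:c}. In part (3), any polynomial rate of convergence is enough when $\log N=O(\log n)$.

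\subsection{Necessity of the sparsity conditions}

We now specialize to ITRs with the hinge loss, the identity link $\ell$, and the target $\beta_2^*$. Let $\mathcal P(s,s',\widetilde s)$ be the class of distributions such that
\begin{itemize}[itemsep=0pt]
\item Conditions~\ref{c:a}--\ref{c:c} hold and $\|\bm v_2^*\|_0\le s'$;
\item the features satisfy the bounds above and $\E\bm b\bm b^\top\succeq\bm I/M$;
\item for each $a$, at least one model in \eqref{eq:glm} is correct with at most $\widetilde s$ nonzero coefficients.
\end{itemize}
For the lower bound we take $B\ge4$, $M$ above an absolute constant, and
\begin{equation}\label{eq:feat}
\bm b(\x)=(1,\ \tanh x_1,\ x_2,\dots,x_p,\ x_2x_3,\dots,x_2x_p).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $p\ge n^{1+\nu}$ for a fixed $\nu>0$, and let $k\ge3$ satisfy $k^2\log p\le n$. Let $\mathcal Q$ be either of the following classes:
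\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item the members of $\mathcal P(2,2,k)$ for which both working models are correct and $k$-sparse;
\item the members of $\mathcal P(k,2,0)$ with $\pi_a\equiv1/2$.
\end{enumerate}
There is $c=c(\nu)>0$ and, for large $n$, a distribution $P_*\in\mathcal Q$ with $\beta_2^*(P_*)\ge ck\log p/n$ such that every test $\varphi$ based on at most $4n$ observations satisfies
\[
\E_{P_*}\varphi\le\sup\{\E_P\varphi:\ P\in\mathcal Q,\ \beta_2^*(P)=0\}+o(1).
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $p\ge n^{1+\nu}$, $\log K=O(\log p)$, $s,\widetilde s\ge2$ and $2\le s'\le n^{3/8}/\log p$. If
\begin{equation}\label{eq:sharp}
\max(s,\widetilde s)\log p=o(\sqrt n),
\end{equation}
then the sparse version, with lasso nuisance fits and $n_0=n$, satisfies \eqref{eq:clt} uniformly over $\mathcal P(s,s',\widetilde s)$. Conversely, take the features \eqref{eq:feat} and suppose that \eqref{eq:sharp} fails. Then no statistics $(\widetilde\beta_2,\widehat\sigma_2)$ based on $4n$ observations, with $\widehat\sigma_2$ positive and bounded, satisfy \eqref{eq:clt} uniformly over this class.
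\end{corollary}

\citet{liang2026} use $\widetilde s\log p=o(\sqrt n)$ with both working models correct and $\widetilde s$-sparse. Corollary~\ref{cor:sharp} obtains the same range from one model, and class (I) shows that a second correct model of the same sparsity would not enlarge it. Class (II) shows that the condition on $s$ is needed even in a randomized trial.

\section{Discussion}\label{sec:disc}

Forecasting the weights makes inference on a high-dimensional decision rule robust to the failure of either nuisance model. When the decorrelation vector is moderately sparse, this costs nothing in the admissible sparsity.

Several limitations remain. First, our estimator differs from that of \citet{liang2026}, and the regularity conditions are not nested. They bound $\|\X\|_\infty$ and particular projections of $\X$, while we bound the fourth moment of every projection. We also take $Y_a\in[0,1]$ and impose the explicit non-degeneracy condition~\ref{c:c}. Second, the tuning uses upper bounds on $M$, $B$ and the sparsities, and the output depends on the order of the observations. We have not studied the finite-sample performance. Third, our lower bound does not show that \eqref{eq:rates} is sharp when $s'$ exceeds $n^{3/8}/\log p$. Finally, we treat one coordinate at a time and do not consider hypotheses of growing dimension.

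\appendix
\section*{Appendix}

Constants $c,C>0$ depend only on $(M,B)$, and on $C_1,C_2,C_3$ once these have been fixed. Matrix norms are operator norms, and $n$ is large. Within a block of $T$ observations we write $\E_{i-1}=\E(\cdot\mid\mathcal F_{i-1})$ and $\bE z=T^{-1}\sum_{i\le T}\E_{i-1}z_i$. As an average of expectations, $\bE$ obeys H\"older's inequality. We often use $|\Gamma_{ia}|\le1+B$.

\section{The population risk}

Let $\bm H_h(\bb)=\sum_a\E[W_ak_h(a\X^\top\bb)\X\X^\top]$.

\begin{lemma}\label{lem:pop}
Assume the moment bound in~\ref{c:a} and Condition~\ref{c:b}. On each half-space $\{\pm\beta_1>1/(2M)\}$, the risk $L$ has gradient $\bm F$ and a $C$-Lipschitz Hessian $\bm H(\bb)$, and
\[
\|\bm H(\bb)\|\le C,\quad \|\bm H_h(\bb)-\bm H(\bb)\|\le Ch^2,\quad
\E[k_h(a\X^\top\bb)^2X_j^2(\X^\top\bu)^2]\le C\|\bu\|_2^2/h .
\]
Under Conditions~\ref{c:a}--\ref{c:c}, moreover,
\begin{align}
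\|\bm F(\bb^*+\bd)-\bm H\bd\|_2&\le C\|\bd\|_2^2&&\text{if }\|\bd\|_2<1/(2M),\label{eq:taylor}\\
L(\bb^*+\bd)-L(\bb^*)&\ge c\min(\|\bd\|_2^2,\|\bd\|_2)&&\text{for all }\bd.\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Given $t$, $\bb$ and $a$, put $x_1=(at-\X_{-1}^\top\bb_{-1})/\beta_1$ and $\x=(x_1,\X_{-1})$. Define
\[
\bm J_a(t,\bb)=|\beta_1|^{-1}\E[f_a(\x)\x\x^\top].
\]
The derivative of $x_1$ in $t$ is $a/\beta_1$, and its derivative in $\bb$ along $\bu$ is $-\x^\top\bu/\beta_1$. For a unit vector $\bu$ we have $|\x^\top\bu|\le(1+|x_1|)(1+|\X_{-1}^\top\bu_{-1}|)$.

Consider a bilinear form of $\bm J_a$ at unit vectors, its first two derivatives in $t$, and its derivative in $\bb$ along a unit vector. By~\ref{c:b}, each of the integrands is bounded by $C$ times a product of at most three factors of the form $1+|\X_{-1}^\top\bu_{-1}|$. By~\ref{c:a} and dominated convergence, these derivatives exist and are bounded by $C$, uniformly in $t$.

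Differentiating the endpoint of the integral over $X_1$ shows that the Jacobian of $\bb\mapsto\E[aW_a1\{a\X^\top\bb\ge t\}\X]$ is $\bm J_a(t,\bb)$. Also $\psi(y)=\psi(-\infty)+\int1\{y\ge t\}\,d\psi(t)$, where $d\psi$ has mass at most $2$. Hence $\bm F$ has the bounded Lipschitz Jacobian
\begin{equation}\label{eq:hess}
\bm H(\bb)=\sum_a\int\bm J_a(t,\bb)\,d\psi(t).
\end{equation}
As $\bm F$ is a continuous selection of subgradients, it is the gradient of $L$.

A change of variables gives
\[
\bm H_h(\bb)=\sum_a\int k_h(y)\bm J_a(y,\bb)\,dy=\sum_a\int\frac1{2h}\int_{t-h}^{t+h}\bm J_a(y,\bb)\,dy\,d\psi(t).
\]
Taylor's formula yields the bound $Ch^2$. The same change of variables, with $f$ in place of $f_a$, gives $\E[k_h(a\X^\top\bb)^2X_j^2(\X^\top\bu)^2]\le C\|\bu\|_2^2\int k_h^2$. Since $0\le k_h\le1/h$ and $\int k_h\le2$, we have $\int k_h^2\le2/h$.

Finally, $\bm F(\bb^*)=\bm0$, which gives \eqref{eq:taylor}. By~\ref{c:c}, $\bm H(\bb)\succeq\bm I/(2M)$ on a ball of radius $c$ around $\bb^*$. This proves \eqref{eq:growth} inside the ball, and convexity along rays extends it outside.
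\end{proof}

\section{Properties of the forecasts}

Consider the forecaster of Section~\ref{sec:forecast} for one value of $a$, which we drop from the notation. Put
\[
\tau_0=\sqrt{\log(nJ)/T},\qquad \tau_1=\sqrt{\log(nJN)/T}.
\]

\begin{lemma}\label{lem:cal}
Given $\mathcal F_0$, with probability at least $1-2n^{-2}$, every test satisfies
\[
|\bE z|\le C\{\tau(\bE z^2)^{1/2}+\tau^2G\}.
\]
Here $\tau=\tau_1$ if $d$ belongs to the dictionary, and $\tau=\tau_0$ otherwise.
\end{lemma}

\begin{proof}
Given $\mathcal F_{i-1}$ and $\X_i$, the two residuals have means $\pi(w_i-\omega)$ and $\pi(m_i-W)$. The expected total gain is therefore $\pi\,\bm\Xi_i(\bm y_i)^\top\{\bm y_i-(\omega,W)(\X_i)\}$. This is nonpositive by \eqref{eq:vi}, because $(\omega,W)(\X_i)\in\mathcal K$. Write $c_{z,\eta}$ for the initial capitals, whose sum is $K_0=36J\lceil\log_2n\rceil$. It follows that
\[
\sum_{z,\eta}c_{z,\eta}\prod_{i\le T}(1+\eta z_i)
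\]
has expectation at most $K_0$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, so does
\[
\sum_{z,\eta}c_{z,\eta}\prod_{i\le T}(1+\eta z_i)^{-1}\exp\big(\eta\,\E_{i-1}z_i-2\eta^2\,\E_{i-1}z_i^2\big).
\]
By Markov's inequality, both sums are at most $K_0n^2$ with probability at least $1-2n^{-2}$. On this event, multiply the two terms that belong to one account. The result is
\[
T(\eta\,\bE z-2\eta^2\,\bE z^2)\le2\log(K_0n^2/c_{z,\eta})\le CT\tau^2 .
\]
Both signs of $\eta$ occur, so $|\bE z|\le2|\eta|\,\bE z^2+C\tau^2/|\eta|$ for every stake. The number $\min\{\tau(\bE z^2)^{-1/2},1/(2G')\}$ is at least $1/(G'\sqrt n)$. Hence some stake is within a factor of two of it, and that stake gives the claim.
\end{proof}

Let $(U_0,V_0)$ be the pair $(\widehat\omega-\omega,\widehat W-W)$ in either order. Let $(U,V)$ be the pair of forecast errors $(w_i-\omega,m_i-W)$ in the same order. The set of tests is symmetric in the two orders.

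\begin{lemma}\label{lem:bias}
On the event of Lemma~\ref{lem:cal}, the following hold for each multiplier sequence $g$. For $Z\in\{U,V\}$ and $\widetilde g\in\{|g|,g^2/G\}$,
\begin{equation}\label{eq:regret}
\bE[\widetilde g(Z-Z_0)^2]+\bE[\widetilde gZ^2]\le C\{\bE[\widetilde gZ_0^2]+\tau_0^2G\}.
\end{equation}
If $\bE g^2\le\sigma^2$ and $V_0=\sum_j\alpha_jd_j+V_1$, then
\begin{multline}\label{eq:bias}
|\bE[g(\Gamma-W)]|\le C\Big\{\tau_0(\bE[g^2V_0^2])^{1/2}+\tau_0^2G+(\tau_1\sigma+\tau_1^2G)\|\bm\alpha\|_1\\
+\big(\sigma\|U_0\|_{P,4}+\tau_0\sqrt{\sigma G}\big)\|V_1\|_{P,4}\Big\}.
\end{multline}
\end{lemma}

\begin{proof}
Put $x^2=\bE[\widetilde g(Z-Z_0)^2]$. Apply Lemma~\ref{lem:cal} with $d=Z-Z_0$ and with the residual whose conditional mean is $\pi Z$. Since $0\le\widetilde g\le G$ and $1/B\le\pi\le1$,
\[
x^2/B-x\,(\bE[\widetilde gZ_0^2])^{1/2}\le\bE[\pi\widetilde g(Z-Z_0)Z]\le C(\tau_0\sqrt G\,x+\tau_0^2G).
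\]
Solving for $x$ and using $Z^2\le2(Z-Z_0)^2+2Z_0^2$ proves \eqref{eq:regret}.

By \eqref{eq:prod},
\[
-\bE[g(\Gamma-W)]=\bE[\pi gU(V-V_0)]+\sum_j\alpha_j\bE[\pi gUd_j]+\bE[\pi gUV_1].
\]
The first term is the mean of a test with $d=V-V_0$. Lemma~\ref{lem:cal} and \eqref{eq:regret} with $\widetilde g=g^2/G$ bound it by the first two terms of \eqref{eq:bias}. Each $\bE[\pi gUd_j]$ is the mean of a dictionary test, which gives the third term. Finally,
\[
|\bE[\pi gUV_1]|\le(\bE[|g|U^2])^{1/2}(\bE[|g|V_1^2])^{1/2}
\le C\big(\sqrt\sigma\,\|U_0\|_{P,4}+\tau_0\sqrt G\big)\sqrt\sigma\,\|V_1\|_{P,4},
\]
by \eqref{eq:regret} with $\widetilde g=|g|$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Rates of the preliminary estimators}

\begin{lemma}\label{lem:pass}
Run Algorithm~\ref{alg:pass} with $\Lambda\le T\le n$ and $\sigma\ge1$. Suppose that $\rho_n<1$, and that every coordinate of $\bm g_a(\X;\bu)$ has second moment at most $C\sigma^2$ for $\bu$ in the range of $\mathsf Q$. Given $\mathcal F_0$, with probability at least $1-Cn^{-2}$,
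\begin{equation}\label{eq:pass}
\frac1T\sum_i\bq_i^\top\bm\Psi(\bu_i)+\Big\|\frac1T\sum_i\bm\Psi(\bu_i)\Big\|_\infty\le C\sigma\sqrt{\Lambda/T}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=\sqrt{\Lambda/T}$. Then $G=\sigma/\tau\ge1$, $\tau\ge n^{-1/2}$ and $\tau_0\le\tau_1\le C\tau$. Since $\|\bq_i\|_1\le1$, all $p+1$ multipliers are bounded by $G$ and have second moments at most $C\sigma^2$.

We first show that
\begin{equation}\label{eq:oracle}
\Big\|\frac1T\sum_i\{\widehat{\bm\Psi}_i-\bm\Psi(\bu_i)\}\Big\|_\infty+\Big|\frac1T\sum_i\bq_i^\top\{\widehat{\bm\Psi}_i-\bm\Psi(\bu_i)\}\Big|\le C\sigma\tau .
\end{equation}
Each of these $p+1$ averages has three sources of error.
\begin{itemize}[itemsep=0pt]
\item Clipping changes its mean by at most $C\sigma^2/G=C\sigma\tau$.
\item To bound the bias of the weights, choose the order and the vector $\bm\alpha$ that attain the minimum in~\ref{c:d}. Then $\|\bm\alpha\|_1\le1$, $\|V_1\|_{P,4}\le n^{-1/4}\le\sqrt\tau$ and $\|U_0\|_{P,4}\|V_1\|_{P,4}\le n^{-1/2}\le\tau$. As $V_0$ is bounded, every term in \eqref{eq:bias} is at most $C\sigma\tau$.
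\item What remains is an average of martingale differences bounded by $CG$, with conditional variances at most $C\sigma^2$. By Bernstein's inequality for martingales \citep{freedman1975}, it exceeds $C(\sigma\tau+G\tau^2)$ in absolute value with probability at most $2e^{-3\Lambda}$.
\end{itemize}
A union bound proves \eqref{eq:oracle}.

Next let $\mathcal V_i=\log\sum_j\cosh(S_{ij}/G)$. We have $\|\widehat{\bm\Psi}_i\|_\infty\le CG$, and $\cosh(x+y)\le\cosh x+y\sinh x+Cy^2\cosh x$ for bounded $y$. Therefore
\[
\mathcal V_i-\mathcal V_{i-1}\le-\bq_i^\top\widehat{\bm\Psi}_i/G+CR_i,\qquad
R_i=\frac{\sum_j\cosh(S_{i-1,j}/G)\,\widehat\Psi_{ij}^2}{G^2\sum_j\cosh(S_{i-1,j}/G)} .
\]
Here $0\le R_i\le C$ and $\E_{i-1}R_i\le C\tau^2$. Thus $\E\exp(\sum_iR_i)\le e^{C\Lambda}$, and $\sum_iR_i\le C\Lambda$ with probability at least $1-n^{-2}$. Also $\mathcal V_0=\log p$ and $\mathcal V_T\ge\|\bm S_T\|_\infty/G-\log2$. Summing over $i$ gives
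\[
\sum_i\bq_i^\top\widehat{\bm\Psi}_i+\|\bm S_T\|_\infty\le CG\Lambda=CT\sigma\tau .
\]
Together with \eqref{eq:oracle}, this proves \eqref{eq:pass}.
\end{proof}

\begin{lemma}\label{lem:pilot}
Under the assumptions of Theorem~\ref{thm:main}, the following hold with probability at least $\PP(\rho_n<1)-C/n$. The error $\bd=\hb-\bb^*$ satisfies $\|\bd\|_2\le Cr$, and $c\le\|\hv\|_2\le2M$ with $c$ depending only on $M$. In case (i), $\|\hv-\bm v_l^*\|_2\le C\{r+(r')^{4/5}\}$. In case (ii), $|(\bm H\hv-\bm e_l)^\top\bd|\le Cr^{9/5}$.
\end{lemma}

\begin{proof}
Since $\sqrt n\,r\ge1$, the rate conditions imply $r\to0$ and $h\to0$. Take $C_1\ge M^2$, so that $T_k\ge\Lambda$. There are at most $2n$ passes in all, and we work on the event that \eqref{eq:pass} holds in each of them.

\emph{The restart scheme.} Let $\bu^*$ be $\bb^*$ or $\bm v_l^*$. We show by induction that $\|\bm c_k-\bu^*\|_2\le\varepsilon_k$. This holds for $k=0$ by~\ref{c:a} and~\ref{c:c}. If it holds for $k$, then $\bu^*=\bm c_k+\sqrt{2\bar s}\,\varepsilon_k\bq^*$ with $\|\bq^*\|_1\le1$, because both vectors are $\bar s$-sparse. With $\bu_i^\circ=\bm c_k+\sqrt{2\bar s}\,\varepsilon_k\bq_i$, inequality \eqref{eq:pass} gives
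\begin{equation}\label{eq:stage}
\frac1{T_k}\sum_i\bm\Psi(\bu_i)^\top(\bu_i^\circ-\bu^*)\le C\varepsilon_k^2/\sqrt{C_1},
\end{equation}
where $C$ does not depend on $C_1$. We check below that this implies $\|\overline\bu-\bu^*\|_2\le\varepsilon_k/4$. Since $\bm c_{k+1}$ is a best $\bar s$-sparse approximation of $\overline\bu$, it follows that $\|\bm c_{k+1}-\bu^*\|_2\le\varepsilon_k/2$, which completes the induction.

If the scheme stops at stage $k$ for lack of data, then $n_0<\sum_{j\le k}T_j\le3C_1\bar s\sigma^2\Lambda/\varepsilon_k^2$. The final error is thus at most the larger of the floor and $\sigma\sqrt{3C_1\bar s\Lambda/n_0}$.

\emph{The rule.} Here $\bu_i=\bu_i^\circ$ and $\bm\Psi=\bm F$. By convexity, the left side of \eqref{eq:stage} is at least $L(\overline\bu)-L(\bb^*)$. By \eqref{eq:growth} and $\varepsilon_k\le M$, we obtain $\|\overline\bu-\bb^*\|_2\le\varepsilon_k/4$ for $C_1$ large. Hence $\|\bd\|_2\le Cr$ and $\|\bd\|_1\le C\sqrt s\,r$.

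\emph{The direction.} Now $\bm\Psi(\bu)=\bm H_h\bu-\bm e_l$ with $\bm H_h=\bm H_h(\hb)$. Lemma~\ref{lem:pop} supplies the moment bound needed in Lemma~\ref{lem:pass}. It also gives $\|\bm H_h-\bm H\|\le C(h^2+r)$, so that $\bm H_h\succeq\bm I/(2M)$. Consequently
\begin{equation}\label{eq:sphere}
\bm\Psi(\bu)^\top\bu\ge0\qquad\text{whenever }\|\bu\|_2=2M .
\end{equation}

In the sparse version, \eqref{eq:sphere} gives $\bm\Psi(\bu_i)^\top\bu_i\le\bm\Psi(\bu_i)^\top\bu_i^\circ$. Moreover,
\begin{align*}
\bm\Psi(\bu)^\top(\bu-\bm v_l^*)&=(\bu-\bm v_l^*)^\top\bm H_h(\bu-\bm v_l^*)+(\bu-\bm v_l^*)^\top(\bm H_h-\bm H)\bm v_l^*\\
&\ge\|\bu-\bm v_l^*\|_2^2/(4M)-C'(h^2+r)^2,
\end{align*}
where $C'$ may depend on $C_1$. By \eqref{eq:stage} and Jensen's inequality,
\[
\|\overline\bu-\bm v_l^*\|_2^2\le4M\{C\varepsilon_k^2/\sqrt{C_1}+C'(h^2+r)^2\}.
\]
A stage is run only if $\varepsilon_k\ge C_2(h^2+r)$. The right side is therefore at most $\varepsilon_k^2/16$ when $C_1$ and then $C_2$ are large. The final error is at most $C(h^2+r+r'/\sqrt h)\le C\{r+(r')^{4/5}\}$. The lower bound on $\|\hv\|_2$ follows from $\|\bm v_l^*\|_2\ge1/\|\bm H\|$.

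In the dense version, \eqref{eq:sphere} gives $\bq_i^\top\bm\Psi(\bu_i)\ge0$. So \eqref{eq:pass} yields $\|\bm H_h\hv-\bm e_l\|_\infty\le C\sqrt{\Lambda/(n_0h)}=o(1)$. In particular, $\|\hv\|_2\ge1/(2\|\bm H_h\|)\ge c$. Finally,
\[
|(\bm H\hv-\bm e_l)^\top\bd|\le\|\bm H_h\hv-\bm e_l\|_\infty\|\bd\|_1+C(h^2+r)\|\bd\|_2\le C\big(r^2/\sqrt h+h^2r+r^2\big)\le Cr^{9/5}.
\]
In both versions, $\|\hv\|_2\le2M$ by construction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

It suffices to argue along an arbitrary sequence of distributions and coordinates. Choose numbers $\bar\rho_n\to0$ with $\PP(\rho_n\le\bar\rho_n)\to1$. We condition on values of $I_0,I_1,I_2$ for which $\rho_n\le\bar\rho_n$ and the conclusions of Lemma~\ref{lem:pilot} hold. Such values have probability tending to one. In both cases the rate conditions then give
\begin{equation}\label{eq:small}
\|\bd\|_2^2+|(\bm H\hv-\bm e_l)^\top\bd|=o(n^{-1/2}),\qquad \Lambda=o(\sqrt n).
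\end{equation}
Let $\mu_i=\E_{i-1}\xi_i$, $\varsigma_i^2=\E_{i-1}\xi_i^2$ and $\mu=\sum_a\E[W_ag_a]$. By the definitions in Algorithm~\ref{alg:inf},
\begin{equation}\label{eq:decomp}
-\frac{\sqrt n(\widetilde\beta_l-\beta_l^*)}{\widehat\sigma_l}
=\frac1{\sqrt n}\sum_i\kappa_i(\xi_i-\mu_i)+\frac1{\sqrt n}\sum_i\kappa_i(\mu_i-\mu)+\frac{\mu-\delta_l}{\sqrt n}\sum_i\kappa_i .
\end{equation}

\emph{Step 1: the last term.} By the fourth moment bound, clipping at $n^{1/5}$ changes $\mu$ by $O(n^{-3/5})$. By \eqref{eq:taylor} and \eqref{eq:small},
\[
\mu=\hv^\top\bm F(\hb)+O(n^{-3/5})=\delta_l+o(n^{-1/2}).
\]
The last term of \eqref{eq:decomp} is therefore $o(1)$.

\emph{Step 2: the middle term.} This term equals $\sqrt n\sum_a\bE[\kappa g_a(\Gamma_a-W_a)]$. For each $a$, apply Lemma~\ref{lem:bias} with $g=\kappa g_a$, $J=1$, $T=n$, $\sigma=C$, and the order and vector $\bm\alpha$ that attain the minimum in~\ref{c:d}. Since $\bE g^4\le C$,
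\[
(\bE[g^2V_0^2])^{1/2}\le C(\|\bm\alpha\|_1+\|V_1\|_{P,4})\le C\bar\rho_n/\sqrt{\log n}.
\]
Also $\tau_1G\le C$, $\tau_0\sqrt G\le Cn^{-1/4}$ and $\sqrt n\,\tau_0^2G\le Cn^{-1/4}$. By \eqref{eq:bias}, the middle term is at most $C(\bar\rho_n+n^{-1/4})$ in absolute value, with probability tending to one.

We also need the individual means to be small. By \eqref{eq:prod}, the boundedness of $U$, and \eqref{eq:regret} with $\widetilde g=g^2/G$,
\[
\frac1n\sum_i(\mu_i-\mu)^2\le C\sum_a\bE[\kappa^2g_a^2V^2]\le C(\bar\rho_n^2+\tau_0^2G^2)\to0
\]
on the same event. As $\mu\to0$, this gives $n^{-1}\sum_i\mu_i^2=o_p(1)$.

\emph{Step 3: conditional moments.} Clearly $\E_{i-1}\xi_i^4\le C$. The variable $\X^\top\bb^*$ has a bounded density, and $\int\{\psi(y+t)-\psi(y-t)\}\,dy\le4t$. Splitting according to whether $|\X^\top\bd|\le t$, we get
\[
\E|\psi(a\X^\top\hb)-\psi(a\X^\top\bb^*)|\le Ct+C\|\bd\|_2^2/t^2\qquad\text{for all }t>0 .
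\]
The left side thus tends to zero. By the Cauchy--Schwarz inequality and~\ref{c:a},
\begin{equation}\label{eq:l2}
\E\{g_a(\X)-a\psi(a\X^\top\bb^*)\X^\top\hv\}^2\to0 .
\end{equation}
Given $\mathcal F_{i-1}$, the forecasts are measurable maps from $\mathbb R^p$ to $\mathcal K$. Condition~\ref{c:c} and \eqref{eq:l2} give $\varsigma_i^2\ge\|\hv\|_2^2/M-o(1)$, uniformly over $i$ and over histories. Hence $1/C_3\le\varsigma_i^2\le C_3$ when $C_3$ is large in terms of $(M,B)$. The same bounds hold for $\sigma_l^2$.

\emph{Step 4: the variance is stabilized.} Let $\mathcal V$ be a function with a $1$-Lipschitz derivative. The update of $\zeta_i$ and Step~3 give
\begin{equation}\label{eq:lyap}
\E\mathcal V(\zeta_{n+1})\le\mathcal V(1)+\frac1{\sqrt n}\sum_i\E[\mathcal V'(\zeta_i)(1-\kappa_i^2\varsigma_i^2)]+C .
\end{equation}
Take $\mathcal V$ to be half the squared distance to $[1/C_3,C_3]$, so that $\mathcal V'(\zeta_i)=\zeta_i-\kappa_i^2$. If this is positive, then $\kappa_i^2=C_3$ and $\kappa_i^2\varsigma_i^2\ge1$. If it is negative, then $\kappa_i^2=1/C_3$ and $\kappa_i^2\varsigma_i^2\le1$. Every summand in \eqref{eq:lyap} is thus nonpositive, and $\zeta_{n+1}=O_p(1)$.

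Telescoping the update gives $n^{-1}\sum_i\kappa_i^2\xi_i^2=1+O_p(n^{-1/2})$. The variables $\kappa_i^2(\xi_i^2-\varsigma_i^2)$ are martingale differences with bounded variances. Together with Step~2, this shows that
\[
\frac1n\sum_i\kappa_i^2(\varsigma_i^2-\mu_i^2)=1+o_p(1).
\]

\emph{Step 5: the limit.} The first term of \eqref{eq:decomp} is a sum of martingale differences. Their conditional variances sum to $1+o_p(1)$, and their conditional fourth moments sum to $O(1/n)$. By the martingale central limit theorem \citep[Corollary~3.1 and the remarks after it]{hh1980}, this term converges in law to $N(0,1)$. This proves \eqref{eq:clt}. The bound on $\widehat\sigma_l$ follows from $\kappa_i\ge C_3^{-1/2}$.

\emph{Step 6: the oracle expansion.} The nuisance errors are bounded, so under the additional assumption they tend to zero in $\|\cdot\|_{P,4}$. We include this in the conditioning. Then \eqref{eq:regret} gives $\bE[g_a^2(U^2+V^2)]=o_p(1)$. We also have $|\Gamma_{ia}-\Gamma_a(\omega_a,W_a)|\le C(|U|+|V|)$ and $\|\hv-\bm v_l^*\|_2\to0$. With \eqref{eq:l2}, these facts give $\bE(\xi-\xi^*)^2=o_p(1)$. This quantity is bounded, so it also tends to zero in mean. Hence so does $n^{-1}\sum_i|\varsigma_i^2-\sigma_l^2|$.

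Let $\Pi$ be the projection onto $[1/C_3,C_3]$. Apply \eqref{eq:lyap} with the nonnegative function $\mathcal V(\zeta)=\int_{\sigma_l^{-2}}^{\zeta}\{\Pi(t)-\sigma_l^{-2}\}\,dt$. We obtain
\[
\frac1n\sum_i\E[(\kappa_i^2-\sigma_l^{-2})(\kappa_i^2\varsigma_i^2-1)]\le Cn^{-1/2}.
\]
Replacing $\varsigma_i^2$ by $\sigma_l^2$ costs $o(1)$, so $n^{-1}\sum_i\E(\kappa_i^2-\sigma_l^{-2})^2\to0$. Hence $\widehat\sigma_l=\sigma_l+o_p(1)$ and $n^{-1}\sum_i\E(\kappa_i\xi_i-\xi_i^*/\sigma_l)^2\to0$. Since $\E\xi^*=\bm v_l^{*\top}\bm F(\bb^*)=0$, the first term of \eqref{eq:decomp} differs from $n^{-1/2}\sum_i\xi_i^*/\sigma_l$ by a martingale whose variance tends to zero. \qed

\section{Proof of Proposition~\ref{prop:ex}}

(1) Take $\bm\alpha=\bm0$, and let $V$ be the error with the smaller norm. Then $\|V\|_{P,4}=o_p(n^{-1/4})$, and so $\rho(V,U)=o_p(1)$.

(2) Let $\bm\Delta$ be the coefficient error of the correct model, and let $V$ be the error of the corresponding fit. We have $|\bm b^\top\bm\Delta|\le\|\bm\Delta\|_1=o_p(1)$. With probability tending to one, the clipping is therefore inactive for this fit. By Taylor's formula, $V$ is within $C(\bm b^\top\bm\Delta)^2$ of $\ell'(\bm b^\top\widehat{\bm\theta}_a)\bm b^\top\bm\Delta$ for the outcome model, and of $-(\widehat\omega_a-1)\bm b^\top\bm\Delta$ for the propensity model. The other error $U$ is bounded. By the eighth moment bound,
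\[
\rho(V,U)\le C\sqrt\Lambda\,\|\bm\Delta\|_1+C\sqrt n\,\|\bm\Delta\|_2^2=o_p(1).
\]

(3) Here constants may depend on the Sobolev ball and on the density bound. By the Cauchy--Schwarz inequality, the Fourier coefficients of $V$ at frequencies above $R\ge1$ have absolute sum at most $CR^{k/2-\alpha}$. Those at frequencies up to $R$ have absolute sum at most $CR^{k/2}\|V\|_{P,2}$. Optimizing over $R$ bounds the total by $C\|V\|_{P,2}^{1-k/(2\alpha)}$. Use the Fourier coefficients of $V$ as the coefficients of the dictionary. The remainder is at most $C/n$ in supremum norm, and so $\rho(V,U)=o_p(1)$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We mix over a random support, as \citet{cg2017} and \citet{bradic2019} do for linear functionals. Throughout, $Y\in\{0,1\}$ and $\X=(X_1,X_2,\bm Z)$, with $(X_2,\bm Z)$ uniform on $\{-1,1\}^{p-1}$. For a set $S$ of $k-2$ coordinates of $\bm Z$, put
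\[
u=u_S=\theta\sum_{j\in S}Z_j,\qquad \theta=c_0\sqrt{\log p/n},
\]
where $c_0\le1/8$ is a small constant. Then $|u|\le c_0$. We define null distributions $P_S$ under which the law of $O'=(X_1,X_2,A,Y)$ given $\bm Z$ depends only on $u$. Under $P_*$, the vector $O'$ has the same marginal law as under $P_S$ but is independent of $\bm Z$.

\emph{Step 1: a base family.} Let $f_0$ be the standard logistic density, and put $q_0(t)=f_0(t)\{1/2+\tanh(t)/4\}$. The function $t\mapsto\int_{-\infty}^tyq_0(y)\,dy$ is negative at $0$ and positive at infinity. Let $t_0>0$ be its root, and let $\bb^0=\bm e_1/t_0$.

For an even density $f$ and functions $q,\chi$, let $P[f,q,\chi]$ be the following distribution. The covariate $X_1$ has density $f$ and is independent of $(X_2,\bm Z)$, the propensity is $\pi_a=1/2$, and
\[
f(x_1)W_a(\x)=q(ax_1)+ax_2\,\chi(ax_1).
\]
The substitution $\x\mapsto a\x$ and formula \eqref{eq:hess} give
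\begin{equation}\label{eq:base}
\begin{split}
\bm F(\bb^0)&=-2\bm e_1\int_{-\infty}^{t_0}tq(t)\,dt-2\bm e_2\int_{-\infty}^{t_0}\chi(t)\,dt,\\
\bm H(\bb^0)&=2t_0q(t_0)\,\mathrm{diag}(t_0^2,1,\dots,1)+2t_0^2\chi(t_0)(\bm e_1\bm e_2^\top+\bm e_2\bm e_1^\top).
\end{split}
\end{equation}
Let $\bm H^0$ be the diagonal matrix obtained for $q=q_0$ and $\chi=0$.

\emph{Step 2: class (I).} Under $P_S$, let $X_1\sim f_0$ be independent of $(X_2,\bm Z)$, and let
\[
\pi_a=\tfrac12(1+ax_2\tanh u),\qquad W_a=\tfrac12+\tfrac a4\tanh x_1+u .
\]
Then $\omega_a=1+e^{-2ax_2u}$, so both working models are correct and $k$-sparse. The term $u$ contributes $-\sum_aa\,\PP(aX_1<t_0)\,\E[u\X]=\bm0$ to $\bm F(\bb^0)$. Hence $\bm F(\bb^0)=\bm0$. Since $W_a\ge1/8$, formula \eqref{eq:hess} gives $\bm H(\bb^0)\succeq c\bm I$. Thus $\bb^*=\bb^0$. The covariate $X_2$ is centered, independent of the other covariates, and absent from $W_a$. Hence $\bm v_2^*$ is a multiple of $\bm e_2$.

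Averaging $\pi_a$ and $\pi_aW_a$ over $\bm Z$ shows that $P_*=P[f_0,q_0,\vartheta f_0]$, where $\vartheta=\E[u\tanh u]\asymp k\theta^2$.

\emph{Step 3: class (II).} Fix a smooth compactly supported function $\Theta$ with $|\Theta'|\le f_0/8$ and with $\Theta(t)=c_1(t-t_0)^2$ for $|t-t_0|\le1$, where $c_1>0$. By \eqref{eq:base}, the distribution $P[f_0,q_0,\Theta']$ has minimizer $\bb^0$ and Hessian $\bm H^0$.

To obtain $P_S$, draw from this distribution and replace $X_1$ by $X_1-u$. This is a linear map $\bm R$ of the covariates, with $\|\bm R-\bm I\|\le1/8$ and $\bm R\bm e_2=\bm R^\top\bm e_2=\bm e_2$. Therefore $\bb^*=(\bm R^\top)^{-1}\bb^0$ has $k-1$ nonzero entries, and $\beta_2^*=0$. Also $\bm H=\bm R\bm H^0\bm R^\top\succeq c\bm I$, and $\bm v_2^*$ is a multiple of $\bm e_2$.

Write $\bar g(t)=\E g(t+u)$. Since $u$ is symmetric, $P_*=P[\bar f_0,\bar q_0,\bar\Theta']$. With $\vartheta=\E u^2\asymp k\theta^2$, we have
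\[
|\bar q_0-q_0|\le C\vartheta f_0,\qquad \bar\Theta'(t_0)=0,\qquad \int_{-\infty}^{t_0}\bar\Theta'(t)\,dt=\E\Theta(t_0+u)=c_1\vartheta .
\]

\emph{Step 4: the regularity conditions.} In all these distributions, $W_a\in[1/8,7/8]$ and $\pi_a\ge1/4$. The functions in Condition~\ref{c:b} are bounded by $Cf_0(x_1)$, which gives that condition. The moment bounds on $\X$ and $\bm b$ follow from Khinchine's inequality. The conditional variances of $X_1$ and $\tanh X_1$ given $(X_2,\bm Z)$ are bounded below, and the other coordinates of $\X$ and of $\bm b$ are orthonormal. So $\E\X\X^\top\succeq c\bm I$ and $\E\bm b\bm b^\top\succeq c\bm I$. The display in~\ref{c:c} follows as explained after that condition.

\emph{Step 5: separation.} In both constructions, \eqref{eq:base} shows that under $P_*$,
\[
\|\bm F(\bb^0)\|_2\le C\vartheta,\qquad F_2(\bb^0)\le-c\vartheta,\qquad \|\bm H(\bb^0)-\bm H^0\|\le C\vartheta .
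\]
Here $\vartheta\le c_0^2$, and the Hessian is Lipschitz near $\bb^0$ by Lemma~\ref{lem:pop}. For small $c_0$, the risk is therefore strongly convex on a fixed ball around $\bb^0$. Its unique minimizer satisfies $\|\bb^*-\bb^0\|_2\le C\vartheta$, and $\bm H\succeq c\bm I$. Moreover,
\[
\bm0=\bm F(\bb^0)+\bm H^0(\bb^*-\bb^0)+O(\vartheta^2).
\]
As $\bm H^0$ is diagonal, $\beta_2^*\ge c\vartheta$ for small $c_0$. The symmetry $\bm Z\mapsto-\bm Z$ shows that $\bb^*$ and $\bm v_2^*$ are supported on the first two coordinates. Hence $P_*\in\mathcal Q$.

\emph{Step 6: the distributions cannot be distinguished.} Let $p(o'\mid u)$ be the conditional density of $O'$ under $P_S$. In both constructions, $|\partial_u\log p(o'\mid u)|\le C$ for $|u|\le1/8$. The likelihood ratio $\mathcal L_S=dP_S/dP_*$ equals $p(O'\mid u_S)$ divided by its average over $\bm Z$. It is thus $C$-Lipschitz in $u_S$, and it has conditional mean one given $O'$ under $P_*$.

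Given $O'$, expand $\mathcal L_S$ in the orthonormal basis $\prod_{j\in E}Z_j$, $E\subset S$. Changing the sign of one $Z_j$ changes $\mathcal L_S$ by at most $C\theta$. So the squared coefficients of the sets $E\ni j$ sum to at most $C\theta^2$. Only sets $E\subset S\cap S'$ contribute to $\E_{P_*}[\mathcal L_S\mathcal L_{S'}\mid O']$. By the Cauchy--Schwarz inequality,
\[
\E_{P_*}[\mathcal L_S\mathcal L_{S'}]\le1+C\theta^2|S\cap S'| .
\]
Let $S$ and $S'$ be independent and uniform. The moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of the corresponding binomial variable \citep[Theorem~4]{hoeffding1963}. The $\chi^2$ divergence of the uniform mixture of the $P_S^{\otimes4n}$ from $P_*^{\otimes4n}$ therefore satisfies
\[
1+\chi^2\le\E\exp(Cn\theta^2|S\cap S'|)\le\exp\big\{k^2p^{Cc_0^2}/(p-2)\big\}.
\]
Since $k^2\le n\le p^{1/(1+\nu)}$, the right side tends to one if $Cc_0^2<\nu/(1+\nu)$. The total variation distance then tends to zero, which proves the theorem.
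\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Assume \eqref{eq:sharp}, and use the dictionary of Proposition~\ref{prop:ex}(2). Then $\Lambda\asymp\log p$, and $(s\Lambda)^{1/2}(s'\Lambda/n)^{2/5}=o(n^{1/4})\,O(n^{-1/4})$. So case (i) of Theorem~\ref{thm:main} applies once~\ref{c:d} is verified.

For each $a$, fit $\bm\theta_a$ by the least squares lasso on $\{D_a=1\}$ and $\bm\gamma_a$ by the logistic lasso, with penalty $\lambda=C\sqrt{\Lambda/n}$. We recall the standard argument for the correct model \citep{negahban2012}. By Hoeffding's inequality, with probability tending to one, the empirical gradient at the truth is at most $\lambda/2$ in supremum norm, and the relevant Gram matrix is entrywise within $\lambda$ of its mean. Recall also that $1/B\le\pi_a\le1-1/B$. For $\|\bm\Delta\|_1\le1$, the empirical loss therefore exceeds its linearization at the truth by at least $c\|\bm\Delta\|_2^2-C\lambda\|\bm\Delta\|_1^2$.

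Suppose that such a $\bm\Delta$ does not increase the penalized loss. Then $\|\bm\Delta\|_1\le4\sqrt{\widetilde s}\,\|\bm\Delta\|_2$, and the excess over the linearization is at most $2\lambda\sqrt{\widetilde s}\,\|\bm\Delta\|_2$. Since $\widetilde s\lambda\to0$, we get $\|\bm\Delta\|_2\le C\sqrt{\widetilde s}\,\lambda$ and $\|\bm\Delta\|_1\le C\widetilde s\lambda<1$. By convexity, the lasso error obeys the same bounds. They are $o(n^{-1/4})$ and $o(\Lambda^{-1/2})$ respectively, so Proposition~\ref{prop:ex}(2) gives~\ref{c:d} uniformly.

Conversely, suppose that $\max(s,\widetilde s)\log p\ge c_2\sqrt n$ along a subsequence, for some $c_2\in(0,1]$. Take $k=\lfloor c_2\sqrt n/\log p\rfloor$, which tends to infinity because $\log p\le n^{3/8}$. One of the two classes in Theorem~\ref{thm:lower} is contained in $\mathcal P(s,s',\widetilde s)$, and its $P_*$ has $\beta_2^*\ge c_3/\sqrt n$ for some $c_3>0$. Suppose that \eqref{eq:clt} held uniformly with $\widehat\sigma_2\le\bar\sigma$. The test $1\{\widetilde\beta_2>0\}$ would then reject with probability tending to $1/2$ uniformly under the null. Under $P_*$ it would reject with probability at least $\Phi(c_3/\bar\sigma)-o(1)$. This contradicts Theorem~\ref{thm:lower}.
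\end{proof}

\end{document}
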